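\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Parallel Broadcast under a Dishonest Majority\\ via Online Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $n$ parties can each broadcast $\ell$ bits with $O(n^2(\ell+\kappa))$ bits of total communication, where $\kappa$ is the length of a signature, as long as any fixed positive fraction of them is honest. This is optimal up to a constant factor for $\ell\ge\kappa$. The protocol is deterministic, takes $O(n\log n)$ rounds, and uses only ordinary signatures. To our knowledge, all earlier protocols for a dishonest majority need either a trusted setup or at least cubic communication. The construction adapts a method from the online clustering of bandits: delete edges from a sparse random graph, and let each connected component act as a single agent.
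\end{abstract}

\section{Introduction}

Protocols for secure computation, key generation and voting are usually written as if the parties shared a broadcast channel. On a real network this channel has to be simulated by point-to-point messages, and in a typical step all $n$ parties use it at once. The resulting task is called \emph{parallel broadcast}, or \emph{interactive consistency} \cite{PSL80}. Every party has an input, and the honest parties must agree on one vector that contains all their inputs.

With digital signatures the task can be solved for any number of faulty parties \cite{DS83}. Its cost is much less understood. Merely delivering the inputs takes quadratic communication, whereas $n$ copies of the Dolev--Strong protocol send on the order of $n^4$ signatures. With an honest majority, a randomized protocol comes close to the quadratic bound without any trusted setup \cite{GLLY25}. We ask whether the quadratic bound can be reached when most parties are faulty.

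Two approaches have been taken. The first is to improve single-sender broadcast and run it $n$ times. For deterministic protocols this cannot give a subcubic bound, since one broadcast already needs $\Omega(n^2)$ messages against linearly many faults \cite{DR85}. The second is to share work among the $n$ instances through random gossip and random committees \cite{TLP22,CDL25}. This gives near-quadratic communication if a trusted dealer generates the keys, and near-cubic communication if the parties generate their own. It also requires that the adversary cannot withdraw a message by corrupting its sender.

Our starting point is the CLUB algorithm of Gentile, Li and Zappella \cite{GLZ14}, which was designed for content recommendation. CLUB serves users who fall into unknown clusters. It keeps a graph on the users, removes an edge only on evidence that its endpoints lie in different clusters, and runs one learner for each connected component. A component may contain too many users, but with high probability it never splits a true cluster. As only connectivity matters, the initial graph can be a sparse random graph.

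In this paper\footnote{Appendix~\ref{a:related} discusses earlier work in more detail, and says which of our ingredients come from it.} the unknown cluster consists of honest parties, and the evidence for removing an edge is a missed deadline. A graph with $O(n)$ edges admits only $O(n)$ deletions, and announcing each of them costs $O(n)$ messages. The whole clustering history therefore fits in a quadratic budget, and it serves all $n$ senders at once. This gives agreement inside one large connected set of honest parties. A new difficulty is that the adversary chooses whom to corrupt after seeing the graph, so it can cut some honest parties off. We bring them back by letting each large cluster publish its result jointly, one Reed--Solomon symbol per member. For any constant fraction of honest parties, the result is a deterministic protocol with quadratic communication, no logarithmic factors, and no trusted setup.

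\section{Communication Model}\label{s:model}

The parties $V=\{1,\dots,n\}$ communicate in synchronous rounds over authenticated point-to-point channels. \emph{Time $\tau$} is the end of round $\tau$. At that time a party reads the messages of round $\tau$ and prepares those of round $\tau+1$. An adversary controls up to $t<n$ parties. It sees all messages, may corrupt parties at any moment, and may withdraw their undelivered messages. The set $H$ of \emph{honest} parties consists of those never corrupted. We write
\[
h=n-t,\qquad \eps=h/n .
\]

We assume a \emph{plain} public-key infrastructure: each party has published a verification key of its own choosing. A signature has $\kappa\ge\log_2 n$ bits, whatever the length of the signed message, and verification is deterministic. Signed messages include a type tag and a session identifier. As usual, we consider executions without forgeries. That is, an honest party never holds a valid signature of an honest party on a message which the latter has not yet signed. With an unforgeable scheme and a polynomial-time adversary, this fails with negligible probability.

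Each party $p$ has an input $v_p\in\{0,1\}^\ell$ and outputs a vector in $(\{0,1\}^\ell\cup\{\bot\})^n$. A protocol solves parallel broadcast if it has two properties:
\begin{itemize}
\item \emph{Agreement:} all honest parties output the same vector.
\item \emph{Validity:} for every $j\in H$, entry $j$ of that vector is $v_j$.
\end{itemize}
Its \emph{communication} is the worst-case number of bits sent by honest parties. Each message is charged for a header naming its sender and round.

Our reference point is the cost of having every party sign its input and send it to everybody, with no attempt at agreement:
\begin{equation}\label{e:ref}
O\bigl(n^2(\ell+\kappa)\bigr)\ \text{bits.}
\end{equation}
Every protocol needs $\Omega(n^2\ell)$ bits, even when nobody is faulty (Appendix~\ref{a:ref}). So \eqref{e:ref} is the best possible when $\ell\ge\kappa$. We want to attain it for every fixed $\eps>0$.

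\section{The Algorithm}\label{s:alg}

The protocol, which we call CLUG (Cluster of Generals), is given in Figure~\ref{f:alg}. It assumes $h\ge10\sqrt n$ and uses the parameters
\[
g=\Bigl\lfloor \frac h2\Bigr\rfloor,\quad
x=\Bigl\lfloor \frac{g^2}{20n}\Bigr\rfloor,\quad
c=\Bigl\lceil \frac ng\Bigr\rceil,\quad
d=2\lceil\log_2x\rceil+1,\quad
D=(2d+1)\Bigl\lfloor \frac ng\Bigr\rfloor,\quad
L=2D+d .
\]
For fixed $\eps$, the numbers $g$ and $x$ are linear in $n$, $c$ is bounded, and $d,D,L$ are logarithmic. The parties share a fixed graph $G=(V,E)$ that is \emph{$x$-joined}: there is an edge between any two disjoint sets of at least $x$ vertices each. Let $\Gamma(p)$ be the set of neighbors of $p$ in $G$.

\begin{figure}[p]
\hrule\medskip
\textbf{Input of party $p$:} $v_p\in\{0,1\}^\ell$. Each stage has its own clock, starting at $0$. Messages that are malformed, incorrectly signed, or meant for another stage are ignored. Items that $p$ signs are kept and forwarded like those it receives.

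\medskip
\textbf{Stage 1: clustering} (until time $(2n+1)L$).
\begin{itemize}
\item In round 1, sign $v_p$ and send it to all. Keep one signed input per sender.
\item Throughout the stage, keep the first notice received for each edge and the first two different blocks received for each turn. Send each newly kept notice or block to $\Gamma(p)$.
\item For each turn $i=1,\dots,2n$:
\begin{itemize}
\item If $p=k_i$, then at time $T_i$ sign a block $(i,a,P)$, chosen as follows. The parent $a$ is the latest turn before $i$ with $k_a\in C_p(T_i)$, or $0$ if there is none. If $i\le n$, then $P$ holds the signed inputs of $c$ senders that do not appear on $p$'s chain from $a$, or all such inputs if $p$ has fewer than $c$. If $i>n$, then $P$ is empty.
\item For each step $r=0,\dots,D$, at time $T_i+r$, if $p$ has not yet adopted a block in turn $i$:

If $p$ holds a block $(i,a,P)$ such that
\begin{align}
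&a=0\ \text{ or }\ k_a\in C_p(T_i-r), \tag{B1}\label{B1}\\
&k_b\notin C_p(T_i+r)\ \text{ for all turns $b$ with } a<b<i, \tag{B2}\label{B2}
\end{align}
then \emph{adopt} one such block. Otherwise, sign a notice for each edge $\{p,q\}$ of $G_p(T_i+r)$ such that $\dist(k_i,q)<r$ in $G_p(T_i+r)$.
\end{itemize}
\item Form a table $w_p$. Its entry $j$ is the first signed input of $j$ in the blocks of turns at most $n$ on $p$'s chain from $n+p$. All remaining bits are zero.
\end{itemize}

\textbf{Stage 2: publishing} (until time $M=2n+4$).
\begin{itemize}
\item At time $0$, sign the symbol $\Enc(w_p)_p$.
\item Keep and spread the first two different symbols received from each owner.
\item At the end, compute the candidate list $W_p=\{w:\ |S_p(w,n+2)|\ge g/2\}$.
\end{itemize}

\textbf{Stage 3: endorsing} (until time $n$).
\begin{itemize}
\item For each $w\in W_p$, keep and spread the first endorsement of $w$ by each owner.
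\item At each time $r=1,\dots,n$ and for each $w\in W_p$, let $e$ be the number of endorsements of $w$ held, and let $\theta_r=g-gr/(4n)$.
\begin{itemize}
\item If $|S_p(w,r)|\ge\theta_r$ and $e\ge r-1$, then \emph{endorse} $w$, unless already done.
\item If $|S_p(w,r)|\ge\theta_r+x$ and $e\ge r+x+1$, then \emph{accept} $w$.
\end{itemize}
\end{itemize}

\textbf{Output:} for each $j$, the value in entry $j$ of the lexicographically first accepted table whose entry $j$ is an input correctly signed by $j$, or $\bot$ if there is no such table.
\medskip\hrule
\caption{The CLUG protocol, as run by party $p$.}\label{f:alg}
\end{figure}

\paragraph{Clustering.} Stage 1 has $2n$ \emph{turns}. Turn $i$ starts at time $T_i=iL$ and is led by a \emph{king} $k_i$, where $k_p=k_{n+p}=p$ for $p\in V$. Two kinds of items travel along the edges of $G$.
\begin{itemize}
\item A \emph{notice} declares an edge of $G$ deleted. It is signed by one of the endpoints.
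\item A \emph{block} of turn $i$ is a triple $(i,a,P)$ signed by $k_i$. Here $a\in\{0,\dots,i-1\}$ is the \emph{parent} turn, and $P$ is a list of at most $c$ inputs, each with its sender's name and signature. Two blocks are different if their triples differ.
\end{itemize}
A party adopts at most one block per turn. Its \emph{chain from $i$} consists of the block it adopted in turn $i$, the block it adopted in that block's parent turn, and so on. The chain stops on reaching $0$ or a turn in which the party adopted nothing.

The \emph{current graph} $G_p(\tau)$ of party $p$ at time $\tau$ is obtained from $G$ in three steps. First, remove the edges for which $p$ holds a notice. Notices that $p$ itself signs at time $\tau$ count from time $\tau+1$. Second, remove all edges at the king of any turn for which $p$ holds two blocks. Third, \emph{trim} the graph: repeatedly remove any vertex that has fewer than $g$ vertices, itself included, within distance $d$. The distance to or from a removed vertex is infinite. The \emph{current cluster} $C_p(\tau)$ is the connected component of $p$ in $G_p(\tau)$, and is empty if $p$ was removed. Deletions affect only these computations. Messages always use the original edges of $G$.

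The stage is meant to work for a large connected set of honest parties, the \emph{core}, whose members do not know that they belong to it. A party still waiting for a block at step $r$ drops the neighbors that are close enough to the king to have supplied one. By the end of the turn, it has either adopted a block or lost the king from its cluster.

Test \eqref{B2} says that a block may skip only kings outside the cluster. Test \eqref{B1} says that the parent's king was recently inside it. This will imply that the whole core already holds the same parent block, so old blocks never have to be fetched. The two tests read the cluster at times that move in opposite directions as $r$ grows. As a result, both become easier at each step, by just enough to cover the delay along one edge.

\paragraph{Publishing.} Let $\F$ be the field with $2^m$ elements, where $m=\lceil n(\ell+\kappa)/x\rceil\ge\log_2n$. A \emph{table} is an element $w\in\F^x$. Its first $n(\ell+\kappa)$ bits are read as $n$ entries, each a value followed by a signature. Let $\Enc(w)\in\F^n$ be the evaluations, at $n$ fixed distinct points, of the polynomial with coefficients $w$. The encodings of two different tables agree in fewer than $x$ positions.

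In Stages 2 and 3, the signer of an item is its \emph{owner}, no matter who delivers it. The \emph{relays} of an owner $j$ are $R_j=\Gamma(j)\cup\{j\}$. To \emph{spread} a newly kept item owned by $j$, party $p$ sends it to $\Gamma(p)\cup R_j$. If $p\in R_j$, it sends the item to everybody.

Let $\Sigma_p(j,\tau)\subseteq\F$ be the set of at most two symbols signed by $j$ that $p$ holds at time $\tau$ of Stage 2. For $0\le\lambda\le n+2$ and $M=2n+4$, the \emph{support} of a table $w$ at level $\lambda$ is
\[
S_p(w,\lambda)=\bigl\{j:\ \Sigma_p(j,\lambda)=\Sigma_p(j,M-\lambda)=\{\Enc(w)_j\}\bigr\}.
\]
So $j$ supports $w$ if its symbol arrived by time $\lambda$ and was still uncontradicted at time $M-\lambda$.

\paragraph{Endorsing.} Faulty parties can imitate a core and publish tables of their own. An honest party outside the core may be unable to tell which table is the real one. Stage 3 therefore produces agreement on a short list that includes the real one, and the output merges the tables on this list. An \emph{endorsement} of $w$ is a signature on $w$. The threshold for accepting is slightly higher than the one for endorsing. If one core member endorses $w$, the whole core follows, and these $g$ or more new signatures take every honest party past the higher threshold.

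\subsection{Implementation}

A table is never sent in full. Each party recovers its candidates from the symbols by list decoding, and there are fewer than $4n/g$ of them. An endorsement is sent as an owner's name and a signature, and the recipient tests it against each of its candidates. Current graphs, clusters and distances are computed by breadth-first search. Given $G$, all local computation is polynomial in $n$, $\ell$ and $\kappa$. Appendix~\ref{a:impl} has the details.

\subsection{Communication Analysis}

Our main result is the following. Its proof is in Appendix~\ref{a:proof}.

\begin{theorem}\label{t:main}
Let $n\ge2$, $0\le t<n$, and $\eps=1-t/n$. With a plain public-key infrastructure, there is a deterministic protocol for parallel broadcast of $\ell$-bit inputs that tolerates $t$ faulty parties, runs for $O(\eps^{-1}n\log n)$ rounds, and has communication
\[
O\Bigl(\eps^{-4}\log^2(2/\eps)\; n^2(\ell+\kappa)\Bigr).
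\]
The hidden constants are absolute. For every fixed $\eps>0$, the protocol sends $O(n^2)$ messages and attains the reference bound \eqref{e:ref}.
\end{theorem}

\begin{remark}
For fixed $\eps$, the cost has two parts. Blocks, symbols and endorsements cost $O(n|E|(\ell+\kappa))$ bits. Maintaining the clusters costs $O(|E|^2\kappa)$ bits, since every notice may cross every edge. On the complete graph these two terms would be cubic and quartic in $n$. Starting from a sparse graph makes both quadratic.
\end{remark}

\begin{remark}
The analysis holds in each execution without forgeries, so it covers strongly adaptive adversaries. The cost bound follows from limits on what each party keeps and forwards. It therefore also covers the messages that a party sends before it is corrupted.
\end{remark}

\begin{remark}
The claim of optimality concerns communication, for fixed $\eps$ and $\ell\ge\kappa$. For shorter inputs and $t=\Omega(n)$, the number of messages is still optimal \cite{DR85}, but we do not show that each must have $\kappa$ bits. For $t=\Omega(n)$, the number of rounds is within a factor $O(\log n)$ of the deterministic lower bound $t+1$ \cite{DS83}. We have not optimized the dependence on $\eps$.
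\end{remark}

\begin{remark}\label{r:graph}
As in \cite{GLZ14}, an Erd\H{o}s--R\'enyi graph is a suitable initial graph. It is fixed once, as part of the code of the protocol, and the adversary may know it.
\begin{lemma}\label{l:graph}
For $1\le x\le n$, there is an $x$-joined graph on $n$ vertices with at most $4(n^2/x)\ln(en/x)$ edges.
\end{lemma}
Explicit expanders can be used instead, at the price of a larger polynomial in $1/\eps$. For fixed $\eps$ they also balance the load, so that each party sends $O(n(\ell+\kappa))$ bits (Appendix~\ref{a:impl}).
\end{remark}

\section{Applications}

Momose and Ren \cite{MR21} asked whether quadratic communication is possible for single-sender broadcast with $t\ge n/2$, and for Byzantine agreement with every $t<n/2$ under a plain public-key infrastructure. Both tasks reduce to one parallel broadcast.

\begin{corollary}
Fix $\eps_0>0$ and let $t\le(1-\eps_0)n$. With a plain public-key infrastructure, one sender can deterministically broadcast $b$ bits with communication $O(nb+\kappa n^2)$.
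\end{corollary}

\begin{proof}
The sender encodes its value with a Reed--Solomon code of length $n$ and dimension $h$, with symbols of $\max\{\lceil b/h\rceil,\lceil\log_2n\rceil\}$ bits. It signs the $j$th symbol together with $j$ and sends it to party $j$. The parties run parallel broadcast on these signed symbols, using the zero string if they received none. Each party decodes from the first $h$ correctly signed entries of the common vector, or outputs $\bot$ if there are fewer.

The outputs agree. If the sender is honest, there are at least $h$ correctly signed entries and all are genuine, so its value is recovered. The cost follows from Theorem~\ref{t:main} with $\ell=O(b/n+\kappa)$.
\end{proof}

\begin{corollary}
For every $t<n/2$, binary Byzantine agreement has a deterministic protocol with communication $O(\kappa n^2)$ under a plain public-key infrastructure.
\end{corollary}

\begin{proof}
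Run parallel broadcast on the input bits, and output $1$ exactly when more than $n/2$ entries are $1$. The outputs agree. If all honest inputs are equal, their common value fills more than $n/2$ entries and is the output. Here $\eps>1/2$, which gives the cost.
\end{proof}

\appendix
\section{Appendix}

We give the proof of Theorem~\ref{t:main}, the implementation details and the lower bound, and then discuss related work and open questions.

\subsection{Proof of Theorem \ref{t:main}}\label{a:proof}

We begin with the existence of the graph.

\begin{proof}[Proof of Lemma~\ref{l:graph}]
Let $\pi=4\ln(en/x)/x$. If $\pi\ge1$, take the complete graph. Otherwise include each edge independently with probability $\pi$. The probability that some two disjoint sets of size $x$ have no edge between them is at most
\[
\binom nx^2e^{-\pi x^2}\le e^{-2x\ln(en/x)}\le e^{-2}.
\]
By Markov's inequality, there are more than $\pi n^2$ edges with probability at most $1/2$. Some graph avoids both events.
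\end{proof}

Until the final proof we assume $h\ge10\sqrt n$. Then $n\ge100$ and $g\ge4.5\sqrt n\ge45$. Also $g\le n/2$. Hence $1\le x\le g/40$ and $d\le2x+1$. With $\Delta=\lceil g/2\rceil$, it follows that
\begin{equation}\label{e:params}
d+2\le\Delta,\qquad \Delta+2x+2\le g,\qquad \frac{g\Delta}{4n}\ge2x .
\end{equation}
Fix an execution, with honest set $H$. The next lemma defines the core $K$, which plays the role of a true cluster.

\begin{lemma}\label{l:core}
\begin{enumerate}
\item There is a set $K\subseteq H$ with $|K|\ge g$ such that the induced graph $G[K]$ is connected and has diameter at most $d$.
\item The set $Z=\{j: R_j\cap H=\emptyset\}$ of owners with no honest relay is disjoint from $H$ and has fewer than $x$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
For $X\subseteq H$, let $\partial X$ be the set of vertices of $H\setminus X$ with a neighbor in $X$. Choose $X\subseteq H$ of largest size subject to $|X|\le2x$ and $|\partial X|\le|X|$. The empty set qualifies, so $X$ exists. The set $H\setminus(X\cup\partial X)$ has at least $h-4x\ge x$ vertices and no edge to $X$. Since $G$ is $x$-joined, $|X|<x$. Put $K=H\setminus X$, so that $|K|>h-x\ge g$.

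Let $Y\subseteq K$ with $1\le|Y|\le x$. We have $\partial(X\cup Y)\subseteq\partial X\cup(\partial Y\cap K)$ and $|X\cup Y|\le2x$. The maximality of $X$ therefore forces $|\partial Y\cap K|>|Y|$. So a ball in $G[K]$ with at most $x$ vertices at least doubles when its radius grows by one. Every ball of radius $\lceil\log_2x\rceil$ thus has at least $x$ vertices. Two such balls intersect or are joined by an edge, which bounds the diameter by $d$.

For the second part, $Z$ is disjoint from $H$ because $j\in R_j$. It has no edge to $H$, and $|H|\ge x$. Hence $|Z|<x$.
\end{proof}

\begin{lemma}\label{l:trim}
Let $F'\subseteq F$ be subgraphs of $G$.
\begin{enumerate}
\item The result of trimming $F$ does not depend on the order of removals, and it contains the result of trimming $F'$.
\item If $F$ contains $G[K]$, then so does the trimmed graph.
\item In the trimmed graph, every finite distance is less than $D$.
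\end{enumerate}
\end{lemma}

\begin{proof}
Call a vertex set $U$ \emph{stable} for $F$ if every ball of radius $d$ in $F[U]$ has at least $g$ vertices. No vertex of a stable set can be the first of that set to be removed, and trimming ends at a stable set. So trimming returns the subgraph induced by the largest stable set. A set that is stable for $F'$ is stable for $F$, which gives the first part. If $F\supseteq G[K]$, then $K$ is stable by Lemma~\ref{l:core}, which gives the second.

Suppose the trimmed graph had a shortest path of length $D$. Its vertices at positions $0,2d+1,2(2d+1),\dots,D$ would be the centers of $\lfloor n/g\rfloor+1$ disjoint balls of radius $d$. These would contain more than $n$ vertices in total.
\end{proof}

We turn to Stage 1. Let $G_p^+(\tau)$ be defined like $G_p(\tau)$, but counting also the notices that $p$ signs at time $\tau$. Let $p$ and $q$ be honest, and either equal or adjacent in $G$. Every notice or block that $p$ holds or signs at time $\tau$ has reached $q$ by time $\tau+1$. So by then $q$ has a notice for every edge for which $p$ had one, and two blocks for every turn for which $p$ had two. Lemma~\ref{l:trim} gives
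\begin{equation}\label{e:mono}
G_q(\tau+1)\subseteq G_p^+(\tau)\subseteq G_p(\tau).
\end{equation}
For the same reason, the following holds for every block $B$.
\begin{quote}
$(\ast)$\quad If at time $\tau$ party $p$ holds $B$ or two blocks of $B$'s turn, then the same is true of $q$ at time $\tau+1$.
\end{quote}
If a party holds two blocks of turn $i$, then $k_i$ is isolated and hence trimmed from its current graph.

\begin{lemma}\label{l:far}
If an honest party $q$ has adopted no block in steps $0,\dots,r$ of turn $i$, then $\dist(k_i,q)\ge r+1$ in $G_q^+(T_i+r)$.
\end{lemma}

\begin{proof}
By its choice of parent, an honest king's own block passes \eqref{B1} and \eqref{B2} at step $0$. So $q\ne k_i$. Consider any path from $k_i$ to $q$ in $G_q^+(T_i+r)$, and let $\{u,q\}$ be its last edge. Since $q$ did not delete this edge at step $r$, we have $\dist(k_i,u)\ge r$ in $G_q(T_i+r)$. The same holds in the subgraph $G_q^+(T_i+r)$, so the path has length at least $r+1$.
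\end{proof}

The next lemma is our counterpart of the invariant of CLUB that a true cluster is never split.

\begin{lemma}\label{l:nosplit}
For every $p\in K$ and every time $\tau$ of Stage 1, we have $G[K]\subseteq G_p(\tau)$. In particular, $K\subseteq C_p(\tau)$.
\end{lemma}

\begin{proof}
A king in $K$ signs only one block per turn, and a notice for an edge of $G[K]$ must be signed by a member of $K$. By Lemma~\ref{l:trim}, it suffices to show that no such notice is ever signed.

Suppose otherwise. Let the earliest one be signed by $p$, for the edge $\{p,q\}$, at time $\tau_0=T_i+r$. Then $r\ge1$, party $p$ has adopted nothing in steps $0,\dots,r$ of turn $i$, and
\begin{equation}\label{e:close}
\dist(k_i,q)<r\quad\text{in }G_p(\tau_0).
\end{equation}
For all $\tau\le\tau_0$, both $G_p(\tau)$ and $G_q(\tau)$ contain $G[K]$, and hence the edge $\{p,q\}$. Together with \eqref{e:mono}, this gives
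\begin{equation}\label{e:nest}
C_q(\tau+1)\subseteq C_p(\tau)\quad\text{and}\quad C_p(\tau+1)\subseteq C_q(\tau)\qquad(0\le\tau<\tau_0).
\end{equation}

Assume first that $q$ adopted nothing in steps $0,\dots,r-1$. By Lemma~\ref{l:far}, $\dist(k_i,q)\ge r$ in $G_q^+(\tau_0-1)$. This graph contains $G_p(\tau_0)$ by \eqref{e:mono}, which contradicts \eqref{e:close}.

So $q$ adopted a block $B=(i,a,P)$ at some step $s\le r-1$. By $(\ast)$, at time $T_i+s+1\le\tau_0$ party $p$ holds $B$ or two blocks of turn $i$. Two blocks would remove $k_i$ from $G_p(\tau_0)$, contradicting \eqref{e:close}. Hence $p$ holds $B$. By \eqref{e:nest},
\[
C_q(T_i-s)\subseteq C_p(T_i-s-1)\qquad\text{and}\qquad C_p(T_i+s+1)\subseteq C_q(T_i+s).
\]
The block $B$ passed both tests for $q$ at step $s$. The first inclusion shows that it passes \eqref{B1} for $p$ at step $s+1$, and the second shows that it passes \eqref{B2}. So $p$ has adopted a block by step $s+1\le r$, a contradiction.
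\end{proof}

Call a turn \emph{settled} if all members of $K$ adopt a block in it, and they all adopt the same one.

\begin{lemma}\label{l:settled}
If $k_a\in C_p(\tau)$ for some $p\in K$ and some time $\tau\ge T_a+D+d$ of Stage 1, then turn $a$ is settled.
\end{lemma}

\begin{proof}
Suppose some $q\in K$ adopts nothing in turn $a$. By Lemmas~\ref{l:far} and~\ref{l:trim}, there is no path from $k_a$ to $q$ in $G_q^+(T_a+D)$. Applying \eqref{e:mono} along a path of at most $d$ edges in $G[K]$ shows that $G_p(\tau)$ is a subgraph of this graph. But $q\in C_p(\tau)$ by Lemma~\ref{l:nosplit}. So $k_a\notin C_p(\tau)$, a contradiction.

Suppose next that two members of $K$ adopt different blocks $B$ and $B'$. They hold them by time $T_a+D$. Apply $(\ast)$ to each block along a path of at most $d$ edges in $G[K]$. It follows that $p$ holds two blocks of turn $a$ at time $\tau$. Again $k_a\notin C_p(\tau)$, a contradiction.
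\end{proof}

\begin{lemma}\label{l:table}
All members of $K$ form the same table $w^*$. For every $j\in H$, entry $j$ of $w^*$ is $v_j$ with a valid signature of $j$.
\end{lemma}

\begin{proof}
Call $i$ a \emph{core turn} if $k_i\in K$. Core turns are settled, by Lemmas~\ref{l:nosplit} and~\ref{l:settled}.

Suppose $p\in K$ adopts $(i,a,P)$ at step $r$. If $a\ge1$, then \eqref{B1} gives $k_a\in C_p(T_i-r)$, and
\[
T_i-r\ge T_a+L-D=T_a+D+d .
\]
So turn $a$ is settled. Also, by \eqref{B2} and Lemma~\ref{l:nosplit}, no core turn lies strictly between $a$ and $i$. By induction, the chain from a settled turn $i$ is the same for all members of $K$, and it passes through every core turn up to $i$.

Let $i^*$ be the first core turn after turn $n$. For each $p\in K$, turn $n+p$ is a core turn, so the chain from $n+p$ passes through $i^*$. Its blocks of turns at most $n$ are therefore those of the chain from $i^*$, and do not depend on $p$. This proves that the tables are equal.

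These common blocks include one block by each member of $K$. Suppose an honest sender $j$ appears in none of them. Every member of $K$ received $j$'s signed input in round 1. Since it left this input out, it filled its block with $c$ senders that do not appear earlier on the chain. The common blocks then contain at least $gc\ge n$ distinct senders other than $j$, which is impossible. So $j$ appears, and the only input it ever signed is $v_j$.
\end{proof}

We now analyze Stage 2. The supports seen by honest neighbors agree up to a shift of one level. Those seen by any two honest parties agree up to a shift of two levels and the owners in $Z$.

\begin{lemma}\label{l:support}
Let $p,q\in H$, let $w$ be a table, and let $0\le\lambda\le n$.
\begin{enumerate}
\item $S_p(w,\cdot)$ is nondecreasing under inclusion on $\{0,\dots,n+2\}$.
\item If $p$ and $q$ are adjacent in $G$, then $S_p(w,\lambda)\subseteq S_q(w,\lambda+1)$.
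\item $S_p(w,\lambda)\setminus Z\subseteq S_q(w,\lambda+2)$.
\item If $|S_p(w,\lambda)|\ge3g/4$, then $w\in W_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $\Sigma_p(j,\tau)$ only grows with $\tau$.

For part 2, let $\delta=1$ and let $j$ be any owner. For part 3, let $\delta=2$ and $j\notin Z$. In both cases, whenever $\tau+\delta\le M$,
\begin{equation}\label{e:sym}
\sigma\in\Sigma_p(j,\tau)\quad\Longrightarrow\quad\sigma\in\Sigma_q(j,\tau+\delta)\ \text{ or }\ |\Sigma_q(j,\tau+\delta)|=2,
\end{equation}
and the same holds with $p$ and $q$ exchanged. For $\delta=1$, the reason is that $p$ sends $\sigma$ to $q$. For $\delta=2$, party $p$ sends $\sigma$ to an honest relay of $j$. At time $\tau+1$ this relay holds $\sigma$ or two symbols of $j$, and it sends all the symbols of $j$ that it holds to everybody.

Now let $j\in S_p(w,\lambda)$ and $\sigma=\Enc(w)_j$. If $\Sigma_q(j,M-\lambda-\delta)$ contained a symbol other than $\sigma$, then \eqref{e:sym}, applied from $q$ to $p$, would contradict $\Sigma_p(j,M-\lambda)=\{\sigma\}$. On the other hand, \eqref{e:sym} shows that $\Sigma_q(j,\lambda+\delta)$ is nonempty. Since $\lambda+\delta\le n+2\le M-\lambda-\delta$, we obtain
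\[
\emptyset\ne\Sigma_q(j,\lambda+\delta)\subseteq\Sigma_q(j,M-\lambda-\delta)\subseteq\{\sigma\}.
\]
Hence $j\in S_q(w,\lambda+\delta)$.

For part 4, parts 1 and 3 give $|S_q(w,n+2)|\ge3g/4-x\ge g/2$.
\end{proof}

\begin{lemma}\label{l:list}
Every party that follows the protocol has $|W_p|<4n/g$.
\end{lemma}

\begin{proof}
If $j$ lies in both $S_p(w,n+2)$ and $S_p(w',n+2)$, then $\Enc(w)_j=\Enc(w')_j$. So the supports of two different tables share fewer than $x$ elements. Suppose there were $N=\lceil4n/g\rceil\le5n/g$ candidates. The union of their supports would have at least
\[
\frac{Ng}2-\frac{N^2x}2\ \ge\ 2n-\frac{25n^2}{2g^2}\cdot\frac{g^2}{20n}\ >\ n
\]
elements, which is impossible.
\end{proof}

The last lemma concerns Stage 3.

\begin{lemma}\label{l:accept}
Let $w$ be a table.
\begin{enumerate}
\item If some honest party accepts $w$, then every honest party endorses $w$.
\item If some member of $K$ endorses $w$, then every honest party accepts $w$.
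\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, some honest $p$ has $|S_p(w,r)|\ge\theta_r\ge3g/4$ for some $r\le n$. By Lemma~\ref{l:support}, $w$ is a candidate of every honest party. All honest parties therefore keep and spread endorsements of $w$. Suppose an honest party holds or signs an endorsement by $j$ at time $r$. Then, as long as the stage has not ended, its honest neighbors hold one by time $r+1$. If $j\notin Z$, all honest parties hold one by time $r+2$.

For part 1, let $p$ accept $w$ at time $r$. It holds at least $r+x+1$ endorsements, by distinct owners, so $r+2\le n$. At time $r+2$, every honest $q$ holds at least $r+x+1-|Z|\ge r+1$ endorsements. By Lemma~\ref{l:support},
\[
|S_q(w,r+2)|\ge\theta_r+x-|Z|\ge\theta_{r+2}.
\]
So $q$ has endorsed $w$ by time $r+2$.

For part 2, let $r_0$ be the first time at which a member of $K$ endorses $w$, and let $p$ be such a member. Just before signing, $p$ holds at least $r_0-1$ endorsements, all by owners outside $K$. Hence $r_0\le n-g+1$. By \eqref{e:params}, the time $r_1=r_0+\Delta$ is at most $n$.

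Suppose $u\in K$ endorses $w$ at a time $r<n$. Counting its own new signature, it holds at least $r$ endorsements. At time $r+1$, each neighbor $u'\in K$ of $u$ therefore holds at least $r$ endorsements. By Lemma~\ref{l:support},
\[
|S_{u'}(w,r+1)|\ge|S_u(w,r)|\ge\theta_{r+1}.
\]
So $u'$ has endorsed $w$ by time $r+1$. By induction on the distance from $p$ in $G[K]$, all of $K$ has endorsed $w$ by time $r_0+d\le r_1-2$.

Let $q$ be any honest party. At time $r_1$ it holds endorsements by all of $K$, and by at least $r_0-1-x$ other owners. By \eqref{e:params}, their number is at least
\[
g+r_0-1-x\ \ge\ r_1+x+1 .
\]
By Lemma~\ref{l:support} and \eqref{e:params},
\[
|S_q(w,r_1)|\ \ge\ |S_p(w,r_0)|-x\ \ge\ \theta_{r_0}-x\ =\ \theta_{r_1}+\frac{g\Delta}{4n}-x\ \ge\ \theta_{r_1}+x .
\]
So $q$ accepts $w$ at time $r_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose first that $h<10\sqrt n$. The Dolev--Strong protocol \cite{DS83} broadcasts $\ell$ bits against any $t<n$ faults, in $t+1$ rounds, with $O(n^2)$ messages and $O(n^2(\ell+n\kappa))$ bits. Running $n$ copies at once costs $O(n^4(\ell+\kappa))$ bits. This is within the stated bound, because $\eps^{-4}>n^2/10^4$. For fixed $\eps$, this case arises only for bounded $n$.

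Otherwise, run CLUG on the graph of Lemma~\ref{l:graph}.

\emph{Agreement.} If one honest party accepts a table, then by Lemma~\ref{l:accept} the members of $K$ endorse it, and so every honest party accepts it. All honest parties thus accept the same set of tables. The output is a function of this set.

\emph{Validity.} By Lemma~\ref{l:table}, each $j\in K$ signs the symbol $\Enc(w^*)_j$ and no other. Since $j\in R_j$, it sends this symbol to everybody in round 1 of Stage 2. So $K\subseteq S_p(w^*,1)$ for every honest $p$, and $w^*\in W_p$. Every member of $K$ then endorses $w^*$ at time $1$ of Stage 3. By Lemma~\ref{l:accept}, all honest parties accept $w^*$. For $j\in H$, entry $j$ of $w^*$ is correctly signed, so output entry $j$ is not $\bot$. It equals $v_j$, because $j$ signed no other input.

\emph{Rounds.} The three stages take $(2n+1)L+M+n$ rounds, and $L=O(\eps^{-1}\log n)$. In particular, a message header has $O(\log n)=O(\kappa)$ bits.

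\emph{Communication.} We have $g\ge h/3$ and $x\ge g^2/(40n)\ge\eps^2n/360$. Hence
\[
c=O(\eps^{-1}),\qquad m=O\bigl(\eps^{-2}(\ell+\kappa)\bigr),\qquad |E|=O\bigl(n\,\eps^{-2}\log(2/\eps)\bigr).
\]
In Stage 1, each party keeps at most $|E|$ notices and $4n$ blocks, and sends each once to each neighbor. In Stages 2 and 3, if every party spreads one item of every owner, the number of messages is at most
\[
\sum_{p\in V}\sum_{j\in V}\bigl(|\Gamma(p)|+|R_j|+n\cdot\mathbf 1\{p\in R_j\}\bigr)\ \le\ 3n(2|E|+n)\ =:\ Q .
\]
A party spreads at most two symbols per owner. By Lemma~\ref{l:list}, it spreads fewer than $4n/g$ endorsements per owner. The totals are as follows.
\[
\begin{array}{l|l|l}
\text{item}&\text{messages, at most}&\text{bits per message}\\\hline
\text{signed inputs}&n^2&O(\ell+\kappa)\\
\text{notices}&2|E|^2&O(\kappa)\\
\text{blocks}&8n|E|&O(c(\ell+\kappa))\\
\text{symbols}&2Q&O(m+\kappa)\\
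\text{endorsements}&(4n/g)\,Q&O(\kappa)
\end{array}
\]
Each row contributes $O(\eps^{-4}\log^2(2/\eps)\,n^2(\ell+\kappa))$ bits. For fixed $\eps$, each row has $O(n^2)$ messages.
\end{proof}

\subsection{Implementation}\label{a:impl}

\paragraph{Finding the candidates.} Given a word in $\F^n$, the Guruswami--Sudan algorithm \cite{GS99} lists all polynomials of degree less than $x$ whose evaluations agree with the word in more than $\sqrt{xn}$ positions. In characteristic two it runs in deterministic time polynomial in $n$ and $m$.

Party $p$ forms the word whose $j$th coordinate is the element of $\Sigma_p(j,n+2)$ if that set is a singleton, and zero otherwise. Since $\sqrt{xn}\le g/\sqrt{20}<g/2$, the resulting list contains $W_p$. The party then discards the tables whose support is too small. All supports can be computed from the stored symbols and their arrival times. Likewise, the past clusters needed in \eqref{B1} can be computed from the arrival times of notices and blocks.

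\paragraph{An explicit graph.} Correctness uses only the fact that $G$ is $x$-joined. By the expander mixing lemma, a regular graph is $x$-joined if all its nontrivial normalized eigenvalues are smaller than $x/n$ in absolute value (see \cite{HLW06}). Start from an explicit constant-degree expander on $n$ vertices, with these eigenvalues bounded away from $1$ in absolute value. A power of order $O(\log(2/\eps))$ then has the required property, and its degree is polynomial in $2/\eps$. Loops and repeated edges can be dropped.

For fixed $\eps$, this graph has bounded degree. Each party then forwards $O(n)$ items to $O(1)$ recipients each, and $O(1)$ items to everybody. So it sends $O(n(\ell+\kappa))$ bits.

\subsection{Derivation of the Reference Bound}\label{a:ref}

The lower bound in Section~\ref{s:model} is a standard counting argument. Fix the keys and any random coins, let all parties be honest, and draw the inputs independently and uniformly. Let $b_p$ be the number of bits that $p$ receives, headers included. The list of messages received by $p$ has a prefix-free encoding of at most $4b_p+2$ bits: double every bit, and use two-bit markers to end each message and to end the list.

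Together with $v_p$, this list determines the other inputs, which have entropy $(n-1)\ell$ given $v_p$. Hence $4\,\mathbb E[b_p]+2\ge(n-1)\ell$. Summing over $p$ shows that, for $n\ge4$, some execution uses $\Omega(n^2\ell)$ bits.

\subsection{Related Work}\label{a:related}

The closest results are \cite{TLP22,CDL25,GLLY25}. Tsimos, Loss and Papamanthou \cite{TLP22} consider a constant fraction of honest parties. They obtain randomized parallel broadcast with $\widetilde O(n^3\kappa^2)$ bits from plain public keys, and with $\widetilde O(n^2\kappa^4)$ bits from a trusted setup. Collins et al.\ \cite{CDL25} improve the dependence on $\kappa$ in the trusted setting and treat long inputs. Gelles et al.\ \cite{GLLY25} obtain near-quadratic communication without a trusted setup, by a randomized protocol for an honest majority. The committee-based protocols of \cite{TLP22,CDL25} use far fewer rounds than any deterministic protocol can.

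For a single decision, Momose and Ren \cite{MR21} achieve $O(\kappa n^2)$ bits for $t<n/2$ with threshold signatures. With plain keys they tolerate any fixed fraction of faults below one half, by forwarding certificates over an expander. Dufay and Wattenhofer \cite{DW26} give subcubic agreement at optimal resilience with plain keys. Long single-sender messages under a dishonest majority are treated in \cite{NRS20,CEG26}, and the use of Reed--Solomon codes for dissemination is standard in that area \cite{NRS20}.

From \cite{GLZ14} we take the plan of Stage 1: a sparse random initial graph, deletions that never separate a true cluster, and connected components as the units that act together. Recording disputes so that each is paid for once is also an established technique in distributed computing \cite{BH06}. In particular, our rule of dropping neighbors according to their distance from the king adapts the TrustCast primitive of Wan, Xiao, Shi and Devadas \cite{WXSD20}, who also prune their graph to bound its diameter. Wan et al.\ \cite{WMR23} reuse such a graph over many broadcasts, and Loss and Nielsen \cite{LN24} use cuts formed by accusations as transferable evidence. In these dishonest-majority protocols any party may accuse any other, so there can be $\Theta(n^2)$ accusations to disseminate.

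Letting leaders rotate until one is never suspected goes back at least to Chandra and Toueg \cite{CT96}. Large well-connected honest sets in sparse networks come from almost-everywhere agreement \cite{DPPU88,Upf94}, and Lemma~\ref{l:core} is a standard argument of that kind. Stage 3 builds on the growing signature count of Dolev and Strong \cite{DS83}. Its stricter test for acceptance resembles the earlier deadline that Buterin \cite{But18} gives to passive observers.

We believe three things to be new. The first is running the deletion rule on a graph with $O(n)$ edges. The second is the pair of tests \eqref{B1} and \eqref{B2}, which keep the cost of the blocks in each turn linear. The third is the passage from the core to all honest parties through list decoding with graded supports.

\subsection{Further Research}

Several questions remain. First, our bound is quadratic only when a constant fraction of the parties is honest, and we do not know the cost of parallel broadcast when $t=n-o(n)$. Second, each turn lasts $O(\log n)$ rounds because notices have to cross the graph. Overlapping the turns might give $O(n)$ rounds at the same cost. Third, for one-bit inputs a factor $\kappa$ separates our bit count from the $\Omega(n^2)$ lower bound on messages, and closing this gap would require leaving most messages unsigned.

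\end{document}
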